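# Concentration of Least Core Values of Random Supermodular Cooperative Games

Claude

*Autonomous unpublished manuscript*

## Abstract

The strong and weak least core values measure how firmly the players of a cooperative game can be held together. We ask whether these values survive noise in the game itself. We consider a sum of independent random supermodular games on $n$ players, each of width at most one, meaning that splitting the players into two groups destroys at most one unit of its value. For $n$ times the weak least core value, we prove the Chernoff bound with an extra factor of only $n-1$. For the strong least core value, we prove that the relative error is at most $\epsilon$ with high probability once the value for the expected game has magnitude at least $C_\epsilon\log n$. The order $\log n$ is optimal, and without supermodularity order $n$ is necessary. As a consequence, Karger's theorem that uniform sampling preserves the minimum cut value extends, with a worse dependence on $\epsilon$, to hypergraphs of unbounded rank and to sums of bounded symmetric submodular functions.

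## Introduction

People who share a resource rarely do so only once. Consider colleagues who share taxis in the evening and settle their accounts monthly. Who rides, and how far, changes from day to day. Each evening is a small supermodular game, and the game to be settled is the sum of these random games.

Hatano and Yoshida (2017) studied the most stable ways to divide the value of a supermodular game $\nu$. They characterized two quantities. The first, $\sigma(\nu)$, is the largest loss that can be guaranteed to every deviating coalition; it is the negated *strong least core value*. The second, $\tau(\nu)$, is the largest total tax that can be collected without causing a deviation; it is $-n$ times the *weak least core value*. One of their motivations was that such margins protect cooperation against noise.

The margins, however, are themselves functions of the noisy game. Noise could open a weak spot along any one of exponentially many partitions of the players, and then no division would be very stable. How much cooperation is needed before the realized game is about as stable as the expected one?

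A union bound needs a margin at least of order $n$ times the size of one summand, and we show that this is unavoidable for general games. For games on graphs, order $\log n$ suffices, because a graph has few nearly minimum cuts (Karger 1999). Supermodular games have no such property. If every nontrivial coalition has value $-1$ and the grand coalition has value $0$, then every nontrivial partition is a bottleneck for $\sigma$.

In this paper, we show that supermodularity alone gives the logarithmic threshold. Let $\nu$ be a sum of independent random supermodular games of width at most one. We first prove that
$$\Pr\big[\tau(\nu)\le(1-\epsilon)\,\tau(\mathbb E\nu)\big]\le (n-1)\,e^{-\epsilon^2\tau(\mathbb E\nu)/2}.$$
We then prove that $\sigma(\nu)=(1\pm\epsilon)\,\sigma(\mathbb E\nu)$ with probability at least $1-\delta$, provided that $\sigma(\mathbb E\nu)$ is at least a constant times
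$$T(n,\epsilon,\delta)=\frac1{\epsilon^{2}}\ln\frac{n}{\epsilon\delta}\cdot\min\Big\{\log_2 n,\ \frac1{\epsilon^{2}}\log_2\frac2\epsilon\Big\}.\tag{1}$$
For fixed $\epsilon$ and $\delta$ this is $O(\log n)$, which is optimal. Neither bound depends on the number of summands, and each summand may involve all the players.

Two consequences follow. First, for any distribution over supermodular games of width at most one, $O(\log n)$ samples estimate both $\sigma$ and $\tau$ of the expected game to any fixed additive accuracy. Second, for fixed $\epsilon$, uniform sampling preserves the minimum cut value of an unweighted hypergraph within $1\pm\epsilon$ as soon as the expected cuts are $\Omega(\log n)$, whatever the sizes of the hyperedges.

## Related Work

The characterizations of Hatano and Yoshida (2017) rest on a theorem of Fujishige (1984). Partitions and copartitions also appear in the work of Arin and Iñarra (1998) on the nucleolus. Maggiorano, Sosso, and Stauffer (2025) give faster algorithms for the strong least core. For entropy functions, the formula for $\tau$ is the multivariate mutual information of Chan et al. (2015).

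Li and Conitzer (2015) ask which division is most likely to stay stable under noise. Harris, Prasad, and Trockman (2026) bound the sensitivity of the least core, for instance by the largest error in a coalition value. Tran et al. (2024) learn a point in the expected core of a strictly convex stochastic game. Our question concerns the stability of the realized game.

The closest results come from combinatorial optimization. Karger (1998; 1999) proved sampling theorems for packings of matroid bases and for graph cuts. Călinescu, Chekuri, and Vondrák (2009) and Quanrud (2024) treat polymatroids. These works cover induced subgraph games on graphs, and Quanrud's counting of quotients also covers the strong least core on hypergraphs. In all of them, a sampled object either is or is not counted by a given cut. Our summands are arbitrary real-valued supermodular games.

For minimum cuts of hypergraphs of rank $r$, the counting bound of Kogan and Krauthgamer (2015) requires expected cuts of order $(r+\log n)/\epsilon^2$. Ghaffari, Karger, and Panigrahi (2017) show that order $\log n$ keeps a hypergraph connected. We are not aware of an earlier rank-independent logarithmic bound that preserves the minimum cut value within $1\pm\epsilon$.

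Sparsification of submodular sums (Rafiey and Yoshida 2022; Jambulapati et al. 2023; Kenneth and Krauthgamer 2024; Bao et al. 2026) preserves every function value, but it chooses its own sampling probabilities. In our setting the randomness is given, and individual function values need not be preserved.

Our potential function is built from the principal partitions of Narayanan (1991). It plays the role that the trace exponential plays in the matrix Chernoff bound of Tropp (2012).

## Preliminaries

Let $V$ be a set of $n\ge2$ players. A set $S$ is *nontrivial* if $\emptyset\subsetneq S\subsetneq V$. Parts of a partition are nonempty, and a partition of $V$ is *nontrivial* if it differs from $\{V\}$. A partition $\mathcal P$ *refines* $\mathcal Q$ if each part of $\mathcal P$ lies in a part of $\mathcal Q$. We write $\boldsymbol x(S)=\sum_{v\in S}\boldsymbol x(v)$.

### Cooperative Games

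A *game* is a function $\nu:2^V\to\mathbb R$ with $\nu(\emptyset)=0$. It is *supermodular* if $\nu(S)+\nu(T)\le\nu(S\cap T)+\nu(S\cup T)$ for all $S,T$. A *value division* is a vector $\boldsymbol x\in\mathbb R^V$ with $\boldsymbol x(V)=\nu(V)$. We define
$$\sigma(\nu)=\max_{\boldsymbol x}\min_S\big(\boldsymbol x(S)-\nu(S)\big),\qquad \tau(\nu)=n\cdot\max_{\boldsymbol x}\min_S\frac{\boldsymbol x(S)-\nu(S)}{|S|},$$
where $\boldsymbol x$ ranges over value divisions and $S$ over nontrivial sets.

The *gain* of a partition $\mathcal P$ of $V$ is
$$\gamma_\nu(\mathcal P)=\nu(V)-\sum_{C\in\mathcal P}\nu(C).$$
Taking minima over nontrivial partitions, let
$$\alpha(\nu)=\min_{\mathcal P}\frac{\gamma_\nu(\mathcal P)}{|\mathcal P|-1},\qquad\beta(\nu)=\min_{\mathcal P}\frac{\gamma_\nu(\mathcal P)}{|\mathcal P|}.$$
The *reflection* of $\nu$ is $\nu^*(S)=\nu(V\setminus S)-\nu(V)$. Reflection is a linear involution, and it preserves supermodularity.

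**Theorem 1** (Hatano and Yoshida 2017, Theorems 2 and 3)**.** *Every supermodular game satisfies $\sigma(\nu)=\min\{\beta(\nu),\beta(\nu^*)\}$ and $\tau(\nu)=\alpha(\nu^*)$.*

Their copartition terms are the gains of $\nu^*$. Their convention that games are nonnegative is immaterial, since adding an additive game changes none of these quantities.

Let $g_\nu(S)=\nu(V)-\nu(S)-\nu(V\setminus S)$. The *width* of $\nu$ is $\omega(\nu)=\max_S g_\nu(S)$. We have $g_{\nu^*}=g_\nu$, and a game with values in $[0,1]$ has width at most one. If $\nu$ is supermodular, then $g_\nu$ is nonnegative and submodular, so
$$\max\{g_\nu(S\cap T),\,g_\nu(S\cup T)\}\le g_\nu(S)+g_\nu(T).\tag2$$

**Lemma 1.** *If $\nu$ is supermodular and $\mathcal P$ refines $\mathcal Q$, then $0\le\gamma_\nu(\mathcal P)-\gamma_\nu(\mathcal Q)\le\omega(\nu)(|\mathcal P|-|\mathcal Q|)$.*

*Proof.* Merging two parts $A,B$ lowers the gain by $\nu(A\cup B)-\nu(A)-\nu(B)\ge0$. This is at most $g_\nu(A)$, because $\nu(A\cup B)-\nu(B)\le\nu(V)-\nu(V\setminus A)$. □

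Besides the Chernoff and Hoeffding bounds, we use three standard facts.

- *Dilworth truncation* (Schrijver 2003, Chapter 48). Let $\nu$ be supermodular and $\theta\in\mathbb R$. Let $h(X)$ be the maximum of $\sum_{C\in\mathcal P}(\nu(C)+\theta)$ over partitions $\mathcal P$ of $X$, with $h(\emptyset)=0$. Then $h$ is supermodular.
- *The Sauer–Shelah lemma* (Sauer 1972). A family of more than $n^K$ subsets of $V$ shatters some set $Z$ of size $K$. That is, every subset of $Z$ is the intersection of $Z$ with a member of the family.
- *Ville's inequality.* A nonnegative supermartingale that starts at $z$ ever reaches $z'>0$ with probability at most $z/z'$.

### Random Games

In the next two sections, $\nu_1,\dots,\nu_m$ are independent random supermodular games on $V$ with finite expectations and $\omega(\nu_i)\le1$. They need not be identically distributed. We put $\nu=\sum_i\nu_i$. The expected games $\mathbb E\nu_i$ are also supermodular and of width at most one. Any other common bound on the widths is handled by scaling.

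## Concentration of the Weak Least Core Value

**Theorem 2.** *Let $\nu$ be a sum of independent random supermodular games of width at most one, and let $\mu=\tau(\mathbb E\nu)$. For every $\epsilon\in(0,1)$,*
$$\Pr[\tau(\nu)\le(1-\epsilon)\mu]\le(n-1)\Big(\frac{e^{-\epsilon}}{(1-\epsilon)^{1-\epsilon}}\Big)^{\mu}\le(n-1)e^{-\epsilon^2\mu/2},$$
*and $\Pr[\tau(\nu)\ge(1+\epsilon)\mu]\le e^{-\epsilon^2\mu/3}$.*

We develop the argument in a form that also serves the strong least core.

### Definitions

Fix a nonempty set $S\subseteq V$. The trivial partition is always *admissible* and has *rank* $r(\{V\})=0$. For nontrivial partitions we distinguish two cases.

- If $S=V$, every nontrivial partition is admissible, and $r(\mathcal P)=|\mathcal P|-1$.
- If $S\ne V$, a nontrivial partition is admissible when it refines $\{S,V\setminus S\}$, and $r(\mathcal P)=|\mathcal P|$.

The largest rank, denoted by $\rho$, is $n-1$ in the first case and $n$ in the second. For a supermodular game $b$, the *level* $\ell_S(b)$ is the minimum of $\gamma_b(\mathcal P)/r(\mathcal P)$ over nontrivial admissible partitions. Thus
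$$\alpha(b)=\ell_V(b),\qquad\beta(b)=\min_{S\text{ nontrivial}}\ell_S(b).$$

For $\lambda\in\mathbb R$, let
$$D(\lambda,b)=\max_{\mathcal P\text{ admissible}}\big(\lambda\,r(\mathcal P)-\gamma_b(\mathcal P)\big).$$
A maximizer is called *optimal for* $(\lambda,b)$. Given $\eta>0$, define
$$\Psi_S(b)=\eta^2\int_{-\infty}^{\infty}e^{-\eta\lambda}D(\lambda,b)\,d\lambda,\qquad c=\frac{1-e^{-\eta}}{\eta}.$$
We have $D(\lambda,b)=0$ for $\lambda\le\ell_S(b)$. For larger $\lambda$, it lies between $\lambda-\ell_S(b)$ and $\rho(\lambda-\ell_S(b))$. Hence
$$e^{-\eta\ell_S(b)}\le\Psi_S(b)\le\rho\,e^{-\eta\ell_S(b)}.\tag3$$

### Adding one game

**Lemma 2.** *Let $b$ and $\pi$ be supermodular games with $\omega(\pi)\le1$, and let $u\ge0$ and $\lambda'<\lambda-u$. If $\mathcal P$ is optimal for $(\lambda,b+u\pi)$ and $\mathcal Q$ is optimal for $(\lambda',b)$, then $\mathcal P$ refines $\mathcal Q$.*

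*Proof.* We may assume that $\mathcal Q$ is nontrivial. Lemma 1 gives $\gamma_\pi(\mathcal Q)\le r(\mathcal Q)$, so
$$\lambda r(\mathcal Q)-\gamma_{b+u\pi}(\mathcal Q)\ge D(\lambda',b)+(\lambda-\lambda'-u)\,r(\mathcal Q)>0.$$
Thus $\mathcal P$ is nontrivial too.

Suppose that a part $A\in\mathcal P$ meets exactly $j\ge2$ parts $B_1,\dots,B_j$ of $\mathcal Q$, and let $B$ be their union. Obtain $\mathcal P'$ from $\mathcal P$ by splitting $A$ into the sets $A\cap B_i$. Obtain $\mathcal Q'$ from $\mathcal Q$ by merging the $B_i$. If $S\neq V$, then $A$ and all the $B_i$ lie on the same side of $S$. Hence both new partitions are admissible, and both ranks change by $j-1$.

Apply supermodularity to $A\cup B_1\cup\dots\cup B_{i-1}$ and $B_i$, and sum over $i$. This yields
$$b(A)-\sum_ib(A\cap B_i)\le b(B)-\sum_ib(B_i),$$
which says that $\gamma_b(\mathcal P')-\gamma_b(\mathcal P)\le\gamma_b(\mathcal Q)-\gamma_b(\mathcal Q')$. The right side is at most $\lambda'(j-1)$ by the optimality of $\mathcal Q$. The left side is at least $(\lambda-u)(j-1)$ by the optimality of $\mathcal P$ and Lemma 1. This contradicts $\lambda'<\lambda-u$. □

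The next lemma says that, for the potential, a random game is at least as good as $c$ times its expectation.

**Lemma 3.** *Let $b$ be a fixed supermodular game, and let $\pi$ be a random supermodular game with finite expectation and $\omega(\pi)\le1$. Then $\mathbb E\,\Psi_S(b+\pi)\le\Psi_S(b+c\,\mathbb E\pi)$.*

*Proof.* Choose partitions $\mathcal Q_\lambda$ optimal for $(\lambda,b)$ so that $\mathcal Q_\lambda$ changes at only finitely many $\lambda$. They do not depend on $\pi$. For $\lambda<0$ we have $\mathcal Q_\lambda=\{V\}$, so the integrals below converge.

Fix $\lambda$ and an outcome of $\pi$. The function $u\mapsto D(\lambda,b+u\pi)$ is a maximum of finitely many affine functions. For all but finitely many $u\in[0,1]$, its derivative is $-\gamma_\pi(\mathcal P)$, where $\mathcal P$ is optimal for $(\lambda,b+u\pi)$. Also, for all but finitely many $u$, we have $\mathcal Q_{\lambda-u}=\mathcal Q_{\lambda'}$ for some $\lambda'<\lambda-u$. Lemmas 2 and 1 then give $\gamma_\pi(\mathcal P)\ge\gamma_\pi(\mathcal Q_{\lambda-u})$. Therefore
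$$D(\lambda,b+\pi)\le D(\lambda,b)-\int_0^1\gamma_\pi(\mathcal Q_{\lambda-u})\,du.$$
Multiply by $\eta^2e^{-\eta\lambda}$, integrate over $\lambda$, and shift $\lambda$ by $u$ in the last term. Since $\int_0^1e^{-\eta u}du=c$, we obtain
$$\Psi_S(b+\pi)\le\eta^2\int e^{-\eta\lambda}\big(D(\lambda,b)-c\,\gamma_\pi(\mathcal Q_\lambda)\big)\,d\lambda.$$
The expectation of the expression in parentheses is $\lambda r(\mathcal Q_\lambda)-\gamma_{b+c\mathbb E\pi}(\mathcal Q_\lambda)$, which is at most $D(\lambda,b+c\,\mathbb E\pi)$. □

### Revealing the games one by one

For $j=0,\dots,m$, define the supermodular game
$$b_j=\sum_{i\le j}\nu_i+c\sum_{i>j}\mathbb E\nu_i.$$
This sequence runs from $b_0=c\,\mathbb E\nu$ to $b_m=\nu$.

**Lemma 4.** *Condition on $\nu_1,\dots,\nu_j$. For every nonempty $S$ and every $y\in\mathbb R$, the probability that $\ell_S(b_k)\le\ell_S(b_j)-y$ for some $k\ge j$ is at most $\rho\,e^{-\eta y}$.*

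*Proof.* Apply Lemma 3 with $\pi=\nu_k$ and $b=b_k-\nu_k$, which is determined by $\nu_1,\dots,\nu_{k-1}$. It shows that $\Psi_S(b_k)$ is a nonnegative supermartingale. The claim follows from Ville's inequality and (3). □

*Proof of Theorem 2.* We apply Lemma 4 to the games $\nu_i^*$, with $S=V$ and $j=0$. By Theorem 1, the level starts at $c\mu$ and ends at $\tau(\nu)$. Hence
$$\Pr[\tau(\nu)\le(1-\epsilon)\mu]\le(n-1)\exp\big(\eta(1-\epsilon)\mu-(1-e^{-\eta})\mu\big).$$
Taking $\eta=-\ln(1-\epsilon)$ gives the lower tail.

For the upper tail, let $\mathcal P$ attain $\alpha(\mathbb E\nu^*)$. Then $\tau(\nu)\le\sum_i\gamma_{\nu_i^*}(\mathcal P)/(|\mathcal P|-1)$. By Lemma 1, this is a sum of independent variables in $[0,1]$, and its mean is $\mu$. The ordinary Chernoff bound applies. □

## Concentration of the Strong Least Core Value

**Theorem 3.** *There is an absolute constant $C\ge1$ with the following property. Let $\nu$ be a sum of independent random supermodular games of width at most one, and let $\epsilon,\delta\in(0,1)$. If $\mu=\sigma(\mathbb E\nu)$ satisfies $\mu\ge C\,T(n,\epsilon,\delta)$, with $T$ as in (1), then*
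$$\Pr\big[|\sigma(\nu)-\mu|>\epsilon\mu\big]\le\delta.$$

Passing from $\alpha$ to $\beta$ directly would lose a factor of two. Lemma 4 controls $\ell_S$ without this loss, but only for one set $S$ at a time. We will follow a set only from the moment its level first becomes low, and show that few sets need to be followed at any moment.

### Counting deficient sets

For a supermodular game $b$ and $\theta\in\mathbb R$, the family of *deficient* sets is
$$\mathcal D(b,\theta)=\{S\text{ nontrivial}:\ \ell_S(b)<\theta\}.$$
Our first bound uses an uncrossing step familiar from edge-connectivity augmentation.

**Lemma 5.** *Let $q$ be a positive integer. If every member of $\mathcal D=\mathcal D(b,\theta)$ has size at least $q$, then at most $n$ members have size less than $2q$.*

*Proof.* Let $h$ be the Dilworth truncation for $b$ and $\theta$, and put $H(S)=h(S)+h(V\setminus S)$. A nontrivial set $S$ belongs to $\mathcal D$ exactly when $H(S)>b(V)$. Adding the supermodular inequalities of $h$ for the pairs $(S,V\setminus T)$ and $(T,V\setminus S)$ gives
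$$H(S)+H(T)\le H(S\setminus T)+H(T\setminus S).$$
So if $S,T\in\mathcal D$ are incomparable, then $S\setminus T$ or $T\setminus S$ belongs to $\mathcal D$.

It follows that the inclusion-minimal members of $\mathcal D$ are pairwise disjoint, and so there are at most $n/q$ of them. Fix one, say $X$. Two members of size less than $2q$ that contain $X$ must be comparable, since both of their differences have size less than $q$. These members thus form a chain with sizes in $[q,2q)$, which has at most $q$ sets. □

The second bound says that many deficient sets would combine into a partition with many parts and a small gain. A lower bound on $\alpha$ excludes such a partition.

**Lemma 6.** *Let $K=2^d$ for an integer $d\ge1$, and let $z>0$. If*
$$\sigma(b)\ge\theta-z\qquad\text{and}\qquad(1-1/K)\,\alpha(b)\ge\theta+dKz,$$
*then $|\mathcal D(b,\theta)|\le n^K$.*

*Proof.* By the second hypothesis,
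$$\gamma_b(\mathcal P)/|\mathcal P|\ge\theta+dKz\quad\text{whenever }|\mathcal P|\ge K.\tag4$$
By the first, there is a value division $\boldsymbol x$ such that
$$f(X):=\boldsymbol x(X)-b(X)-(\theta-z)$$
is nonnegative for all nontrivial $X$. The function $f$ is submodular. Hence
$$f(X\cap Y)\le f(X)+f(Y)\quad\text{if }X\cup Y\text{ is nontrivial}.\tag5$$
Moreover, every partition satisfies
$$\sum_{X\in\mathcal P}f(X)=\gamma_b(\mathcal P)-(\theta-z)|\mathcal P|.\tag6$$

Suppose that $|\mathcal D(b,\theta)|>n^K$. Then the family shatters a set of $2^d$ players. Labeling these players by the binary strings of length $d$, we find deficient sets $S_1,\dots,S_d$ such that each of the $2^d$ membership patterns is realized by some player.

For each $i$, choose a partition $\mathcal P_i$ refining $\{S_i,V\setminus S_i\}$ with $\gamma_b(\mathcal P_i)<\theta|\mathcal P_i|$. By (4), $|\mathcal P_i|<K$. By (6) and nonnegativity, every part $X$ of $\mathcal P_i$ has $f(X)<Kz$.

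Let $\mathcal M$ be the partition into the nonempty sets $X_1\cap\dots\cap X_d$ with $X_i\in\mathcal P_i$. It has at least $K$ parts. For $i\ge2$, some player lies both on the side of $S_1$ opposite to $X_1$ and on the side of $S_i$ opposite to $X_i$. Thus $X_1\cup X_i\ne V$, and (5) applies to $X_1\cap\dots\cap X_{i-1}$ and $X_i$. By induction, $f<dKz$ on every part of $\mathcal M$. Now (6) gives $\gamma_b(\mathcal M)/|\mathcal M|<\theta-z+dKz$, contradicting (4). □

### Proof of Theorem 3

Let $M$ denote the minimum in (1). We first note that, for any absolute constant $C'$, a sufficiently large $C$ guarantees
$$\mu\ge C'\epsilon^{-2}M\ln(n\mu/\delta).\tag7$$
Indeed, put $y=C'\epsilon^{-2}M$. Since $M\le\log_2n$, we have $\ln(2y)=O(\ln(n/\epsilon))$. So for large $C$ we have both $\mu\ge2y\ln(n/\delta)$ and $\mu\ge4y\ln(2y)$, and the latter implies $\mu\ge2y\ln\mu$. We take $C'$ large enough for the estimates below.

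For the upper tail, fix a partition that attains $\mu$ in Theorem 1, for $\mathbb E\nu$ or for its reflection. As in Theorem 2, this gives $\Pr[\sigma(\nu)>(1+\epsilon)\mu]\le e^{-\epsilon^2\mu/3}\le\delta/4$. The lower tail takes four steps.

**Step 1: merging tightly linked players.** This step removes the dependence on $m$. Call $S$ *light* if $g_{\mathbb E\nu}(S)<2n\mu$. By the Chernoff bound, every set that is not light has $g_\nu(S)\ge n\mu$, except with probability at most $2^ne^{-n\mu/4}\le\delta/4$. In that case, Lemma 1 shows that any partition with a part that is not light has gain at least $n\mu\ge\mu|\mathcal P|$, in both $\nu$ and $\nu^*$.

Call two players equivalent if no light set separates them, and merge each class into a single player. That is, restrict every game to unions of classes. Write $\tilde\nu_i$ and $\tilde\nu$ for the resulting games. On the event above, Theorem 1 gives $\sigma(\nu)\ge\min\{\mu,\sigma(\tilde\nu)\}$.

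A partition attaining $\mu$ has gain at most $n\mu$, so all its parts are light. Hence there are at least two classes, and $\sigma(\mathbb E\tilde\nu)=\mu$.

Light sets are closed under complement, so each class $A$ is an intersection of fewer than $n$ light sets. By (2), $g_{\mathbb E\nu}(A)\le2n^2\mu$. Using (2) again,
$$\sum_i\omega(\mathbb E\tilde\nu_i)\le\sum_i\sum_Ag_{\mathbb E\nu_i}(A)\le2n^3\mu.\tag8$$
We now work with the merged games and drop the tildes. From here on, $n$ is only an upper bound on the number of players, which is all we need. It remains to prove that $\Pr[\sigma(\nu)<(1-\epsilon)\mu]\le\delta/2$.

**Step 2: following deficient sets.** Set $\eta=\epsilon/2$, so that $1-\epsilon/4\le c\le1$. Split the indices $1,\dots,m$ into consecutive blocks, closing a block as soon as the widths $\omega(\mathbb E\nu_i)$ in it sum to at least one. Each block has total at most two. By (8), there are $N\le2n^3\mu+1$ blocks.

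Let $a_0=b_0$, and let $a_k$ be the game $b_j$ at the end of the $k$th block, so that $a_N=\nu$. In passing from $a_{k-1}$ to $a_k$, we add supermodular games and subtract supermodular games of total width at most two. Lemma 1 therefore gives
$$\ell_S(a_k)\ge\ell_S(a_{k-1})-2\quad\text{for all }S.\tag9$$
The same holds for the reflections $a_k^*$.

For $F\ge1$, put
$$\Delta_F=2+\frac1\eta\ln\frac{8n^2NF}{\delta}=O\Big(\frac{\ln F+\ln(n\mu/\delta)}{\epsilon}\Big).$$

*Claim.* Fix $F\geq1$, a threshold $\theta\le c\mu$, and a family $\mathcal F$ of sets. With probability at least $1-\delta/(8n)$, the following implication holds for every $k$:
$$\big|\mathcal D(a_j,\theta)\cap\mathcal F\big|\le F\ \text{ for all }j\le k\quad\Longrightarrow\quad\mathcal D(a_k,\theta-\Delta_F)\cap\mathcal F=\emptyset.\tag{10}$$

To prove the claim, say that $S\in\mathcal F$ is *picked* at time $j\ge1$ if
$$S\in\mathcal D(a_j,\theta)\setminus\mathcal D(a_{j-1},\theta)\qquad\text{and}\qquad|\mathcal D(a_j,\theta)\cap\mathcal F|\le F.$$
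The sets picked at time $j$ are determined by the first $j$ blocks, and there are at most $F$ of them. By (9), each has level at least $\theta-2$ at that time. By Lemma 4, its level ever falls below $\theta-\Delta_F$ with conditional probability at most
$$ne^{-\eta(\Delta_F-2)}=\frac{\delta}{8nNF}.$$
So, with probability at least $1-\delta/(8n)$, this happens to no picked set.

Now assume the left side of (10), and suppose that $S\in\mathcal D(a_k,\theta-\Delta_F)\cap\mathcal F$. Since $\beta(a_0)\ge c\mu\ge\theta$, there is a first time $j\in\{1,\dots,k\}$ with $S\in\mathcal D(a_j,\theta)$. Then $S$ is picked at time $j$, a contradiction. This proves the claim. It applies equally to the sequence $a_k^*$.

**Step 3: the case $M=\log_2n$.** Let $\Delta=\Delta_n$, $J=\lfloor\log_2n\rfloor$ and $\theta_i=c\mu-i\Delta$. For $i=0,\dots,J-1$, apply the claim with $F=n$, $\theta=\theta_i$ and $\mathcal F=\{S:|S|<2^{i+1}\}$. Do the same for the reflected sequence. With probability at least $1-\delta/4$, all these applications succeed.

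We show by induction on $i$ that, for every $k$, all members of $\mathcal D(a_k,\theta_i)$ have size at least $2^i$. This is trivial for $i=0$. If it holds for $i$, then Lemma 5 with $q=2^i$ gives the left side of (10) for every $k$. The right side is the statement for $i+1$.

Every nontrivial partition has a part of size at most $n/2<2^J$. Hence $\beta(\nu)\ge\theta_J$, and likewise $\beta(\nu^*)\ge\theta_J$. By (7), $J\Delta\le\epsilon\mu/2$. Thus $\sigma(\nu)\ge(1-\epsilon)\mu$.

**Step 4: the case $M=\epsilon^{-2}\log_2(2/\epsilon)$.** Let $K=2^d$ be the least power of two with $K\ge8/\epsilon$. Put $F=n^K$, $\Delta=\Delta_F$ and $\theta=(1-3\epsilon/4)\mu$. Then
$$dK(\Delta+2)=O\big(\epsilon^{-3}\log_2(2/\epsilon)\ln(n\mu/\delta)\big),$$
so (7) gives
$$dK(\Delta+2)\le\epsilon\mu/8.\tag{11}$$

Both $\alpha(a_0)$ and $\alpha(a_0^*)$ are at least $c\mu\ge(1-\epsilon/4)\mu$. By Lemma 4 with $S=V$, all the values $\alpha(a_k)$ and $\alpha(a_k^*)$ are at least $(1-\epsilon/2)\mu$, except with probability at most $2ne^{-\epsilon^2\mu/8}\le\delta/4$. For $b\in\{a_k,a_k^*\}$, we then have
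$$(1-1/K)\,\alpha(b)\ge(1-5\epsilon/8)\mu\ge\theta+dK(\Delta+2).\tag{12}$$
Apply the claim to both sequences with $\mathcal F=2^V$. This fails with probability at most $\delta/4$.

Outside these two failure events, we prove by induction on $k$ that
$$\sigma(a_k)\ge\theta-\Delta,\qquad|\mathcal D(a_k,\theta)|\le F,\qquad|\mathcal D(a_k^*,\theta)|\le F.$$
For $k=0$, we have $\sigma(a_0)=c\mu\ge\theta$, and both families are empty. For $k\ge1$, Theorem 1 and (9) give
$$\sigma(a_k)=\sigma(a_k^*)\ge\theta-\Delta-2.$$
By (12), Lemma 6 applies with $z=\Delta+2$ and bounds both families by $F$. Now (10) gives $\beta(a_k),\beta(a_k^*)\ge\theta-\Delta$, which completes the induction.

Finally, (11) yields $\sigma(\nu)\ge\theta-\Delta\ge(1-\epsilon)\mu$. □

## Applications

### Induced subgraph and airport games

In the induced subgraph game of a hypergraph, a coalition earns the weights of the hyperedges it contains. Each hyperedge is a supermodular game whose width is at most its weight, whatever its size. Theorems 2 and 3 therefore apply to independent random weights in $[0,1]$.

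An airport game has the form $\nu(S)=-\max_{v\in S}c_v$ with costs $c_v\ge0$, and its width is the second largest cost. The theorems thus cover sums of independent airport games with costs in $[0,1]$, as in the taxi example. Within one ride, the costs of different players may be arbitrarily correlated.

### Cut games

A set function $g$ is *symmetric* if $g(S)=g(V\setminus S)$ for all $S$. Write $\operatorname{mincut}(g)$ for its minimum over nontrivial sets.

**Theorem 4.** *Let $g_1,\dots,g_m:2^V\to[0,1]$ be symmetric submodular functions with $g_i(\emptyset)=0$, and let $\lambda=\operatorname{mincut}(\sum_ig_i)$. Let $I$ contain each index independently with probability $p$. If $p\lambda\ge2C\,T(n,\epsilon,\delta)$, then with probability at least $1-\delta$,*
$$\operatorname{mincut}\Big(\sum_{i\in I}g_i\Big)=(1\pm\epsilon)\,p\lambda.$$

*Proof.* Every symmetric $g$ with $g(\emptyset)=0$ satisfies $\sigma(-g)=\operatorname{mincut}(g)$. Indeed, the zero division achieves this margin, and adding the constraints for $S$ and $V\setminus S$ shows that no division does better. Apply Theorem 3 with $\nu_i=-g_i/2$ for $i\in I$ and $\nu_i=0$ otherwise. □

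The cut function of a hyperedge of any size is such a function $g_i$. The conclusion cannot be strengthened to all cuts. Take a star on $n$ vertices, add $\lceil\sqrt n\rceil$ copies of the hyperedge $V$, and let $p=1/2$. The leaves whose star edges were dropped typically form a cut of original weight about $n/2$, but its sampled weight is at most $\lceil\sqrt n\rceil$.

### Estimation from samples

**Theorem 5.** *Let $\hat\nu$ be the average of $m$ independent samples from a distribution over supermodular games of width at most one, with mean $\bar\nu$. Let $\xi,\delta\in(0,1)$.*

1. *If $m\ge2\xi^{-2}\ln(n/\delta)$, then $|\tau(\hat\nu)-\tau(\bar\nu)|\le\xi$ with probability at least $1-\delta$.*
2. *If $m\ge C\,T(n,\xi,\delta/2)$, then $|\sigma(\hat\nu)-\sigma(\bar\nu)|\le\xi$ with probability at least $1-\delta$.*

*Proof.* Let $s$ be the quantity to be estimated. By Theorem 1 and Lemma 1, $s\in[0,1]$. Hoeffding's bound, applied to one optimal partition, shows that an overestimate by more than $\xi$ has probability at most $e^{-2m\xi^2}$.

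An underestimate by more than $\xi$ requires $s>\xi$. Put $\epsilon=\xi/s$. In the first case, Theorem 2 bounds its probability by $(n-1)e^{-m\xi^2/2}$. In the second, $T(n,\epsilon,\delta/2)\le s\,T(n,\xi,\delta/2)$, so Theorem 3 bounds it by $\delta/2$. □

## Lower Bounds

We first show that the logarithm is necessary, even for graphs.

**Theorem 6.** *Let $\epsilon\in(0,1/2]$, and let $k$ be an integer with $3\le\epsilon^2k/2\le\frac19\ln(n-1)$. There is a sum $\nu$ of independent random unit-edge games with $\tau(\mathbb E\nu)=2\sigma(\mathbb E\nu)=k/2$ such that, with probability at least $1-1/e$,*
$$\tau(\nu)=2\sigma(\nu)\le(1-\epsilon)k/2.$$

*Proof.* Replace each edge of a path on $V$ by a bundle of $k$ parallel unit edges, and keep each edge independently with probability $1/2$. In both $\nu$ and $\nu^*$, the gain of a partition is the weight that it cuts. A partition into $j$ parts cuts at least $j-1$ bundles, and any single bundle can be cut alone. By Theorem 1, $\tau=2\sigma$ is the smallest weight of a bundle.

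By the reverse Chernoff bound (Klein and Young 2015), under our hypotheses each bundle has weight at most $(1-\epsilon)k/2$ with probability at least $e^{-9\epsilon^2k/2}\ge1/(n-1)$. The $n-1$ bundles are independent. □

The same example shows that the factor $n-1$ in the first inequality of Theorem 2 is best possible. Keep each edge with probability $\mu/k$ and let $k\to\infty$. Then $\Pr[\tau(\nu)=0]$ tends to $1-(1-e^{-\mu})^{n-1}$, while the bound tends to $(n-1)e^{-\mu}$ as $\epsilon\to1$. The ratio of the two tends to one as $\mu\to\infty$.

Next we show that supermodularity is responsible for the improvement from $n$ to $\log n$.

**Theorem 7.** *For every odd $n\ge3$, there is a sum $\nu$ of independent random games, each with a nonempty core and width at most one, such that $\sigma(\mathbb E\nu)$ and $\tau(\mathbb E\nu)$ are at least $(n-1)/16$, but $\sigma(\nu)=\tau(\nu)=0$ with probability at least $1-e^{-(n-1)/8}$.*

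*Proof.* Let $m=n-1$ and $V=\{0,1,\dots,m\}$. For a nontrivial $S$, let $S^\circ$ be the one of $S$ and $V\setminus S$ that avoids player $0$. For $i=1,\dots,m$, set $\pi_i(S)=0$ if $S$ is trivial, or if $|S^\circ|=m/2$ and $i\in S^\circ$. Set $\pi_i(S)=-1/2$ otherwise. Keep each $\pi_i$ independently with probability $1/4$.

The zero division is in the core of every summand, and it has margin at least $m/16$ in $\mathbb E\nu$. With probability at least $1-e^{-m/8}$, at most $m/2$ indices are kept. Choose $S\subseteq\{1,\dots,m\}$ of size $m/2$ containing all of them. Then $\nu(S)=\nu(V\setminus S)=\nu(V)=0$, so no positive margin is possible. □

Finally, the logarithmic threshold does not hold for arbitrary notions of margin. Suppose we demand a positive margin only for coalitions that separate two given players. Join these players by $q$ internally disjoint paths of length $\lceil2\log_2q\rceil$, and keep each edge with probability $1/2$. In the expected game, splitting each edge equally gives margin $q/4=\Omega(n/\log n)$. With probability at least $1-1/q$, every path is broken and the margin is zero.

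## Conclusion

We showed that the strong and weak least core values of a sum of independent supermodular games of bounded width concentrate once $\sigma$ and $\tau$, respectively, are logarithmic in the number of players, for any fixed accuracy. For the weak least core, we obtained the Chernoff exponent with the optimal factor $n-1$. For the strong least core, the dependence on $n$ is optimal for each fixed $\epsilon$, but we do not know whether the threshold can be lowered to $O(\epsilon^{-2}\log(n/\delta))$. Our theorems concern the values; a division achieving them must still be computed from the realized game.
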